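\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\COP}{\mathrm{COP}}
\newcommand{\Kc}[2]{\mathcal{K}^{(#2)}_{#1}}
\newcommand{\Sym}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{The Widest Window between Consecutive Levels of Parrilo's Hierarchy, up to a Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parrilo's cones $\Kc{n}{r}$ approximate the copositive cone from inside. Shen and Zhong separated the first few
of them by finding windows of shifts $\eps$ for which $M+\eps B$ lies in one cone and not in the previous one.
Their windows shrink with the level and depend strongly on the direction $B$. We determine how wide a window can
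be at every level, up to one logarithm. Let $1\le k\le r$ and fix $n\ge5$. Over all $M$ and all entrywise positive
$B$ with $|M_{ij}|\le B_{ij}$, the widest window between levels $r$ and $r+k$ has width between $ck/r$ and
$C_n(k+\log r)/r$. For $n=5$, the all-ones direction and $|M_{ij}|\le1$, the width lies between $ck/r^5$ and
$C(k+\log r)/r^5$, and so does the radius of the largest ball of separators centred at such an $M$. Both orders
are exact when $k\ge\log r$. The upper bounds come from a procedure that lowers the degree of a given
sum-of-squares certificate. It shows that every matrix in $\Kc{n}{r+1}$ moves into $\Kc{n}{r}$ when each entry is
raised by a fraction $C_n(1+\log r)/r$ of its absolute value.
\end{abstract}

\noindent\textbf{Keywords:} copositive cone, Parrilo hierarchy, sums of squares, degree reduction, Horn matrix

\section{Introduction}\label{sec:intro}

The copositive cone $\COP_n$ consists of the symmetric matrices $M$ whose quadratic form $f_M(y)=y^{\top}My$ is
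nonnegative on $\R^n_+$. Parrilo \cite{Parrilo} approximated it by the increasing sequence of cones
\[
  \Kc{n}{r}=\Bigl\{M\in\Sym^n:\ \bigl(\textstyle\sum_ix_i^2\bigr)^r f_M(x_1^2,\dots,x_n^2)
  \text{ is a sum of squares}\Bigr\},\qquad r=0,1,2,\dots
\]
No level equals $\COP_n$ when $n\ge5$ \cite{DDGH}, although for $n=5$ the levels exhaust the cone \cite{SV}.
Each level costs a larger semidefinite program than the last, so one wants to know how much it adds.

Shen and Zhong \cite{SZ} proved $\Kc{5}{1}\subsetneq\Kc{5}{2}\subsetneq\Kc{5}{3}\subsetneq\Kc{5}{4}$. They
located their separators with the threshold
\[
  \eps_{r,B}(M)=\min\{\eps\ge0:\ M+\eps B\in\Kc{n}{r}\},
\]
where the direction $B$ has positive entries. Every shift in the \emph{window} between $\eps_{r+1,B}(M)$ and
$\eps_{r,B}(M)$ gives a separator. For the first pair they certified a window of width above $3\cdot10^{-3}$
along the all-ones matrix $J$, and a ball of separators. Two levels later their measured windows along $J$ had
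narrowed to about $2\cdot10^{-4}$. They regained room by changing to a rank-one direction $dd^{\top}$, and asked
which direction is best \cite[Sections~6, 7, 11 and~12]{SZ}.

This paper shows how far these robustness statements can be pushed. Since a window rescales with $B$, a
normalization is needed, and we ask that $B$ dominate $M$ entrywise. For integers $r,k\ge1$ put
\begin{align*}
  W_n(r,k)&=\sup\bigl\{\eps_{r,B}(M)-\eps_{r+k,B}(M):\ B>0,\ |M|\le B\bigr\},\\
  W^J_n(r,k)&=\sup\bigl\{\eps_{r,J}(M)-\eps_{r+k,J}(M):\ |M|\le J\bigr\}.
\end{align*}

\smallskip
For $1\le k\le r$ we prove the following.
\begin{enumerate}
\item \textbf{A small relative change removes a level} (Theorem~\ref{thm:rel}): for every $n$, if
  $M\in\Kc{n}{r+k}$, then $M+C_n\frac{k+\log r}{r}|M|\in\Kc{n}{r}$. Hence $W_n(r,k)=O_n((k+\log r)/r)$.
  The entries of $M$ may differ by arbitrarily large factors.
\item \textbf{Rank-one directions are best up to the logarithm} (Theorem~\ref{thm:lower}): for $n\ge5$ we have
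  $W_n(r,k)\ge ck/r$, by a scaling of the Horn matrix shifted along $dd^{\top}$. The same example gives
  $W^J_n(r,k)\ge ck/r^5$. In particular no two consecutive cones coincide.
\item \textbf{The all-ones direction loses a factor $r^4$} (Theorem~\ref{thm:abs}): for $n=5$ we have
  $W^J_5(r,k)\le C(k+\log r)/r^5$.
\item \textbf{Three other measures of the gap agree} (Corollaries~\ref{cor:ball}, \ref{cor:stqp}
  and~\ref{cor:quantum}): for $n=5$, bounds of order $k/r^5$ and $(k+\log r)/r^5$ also enclose the radius of the
  largest normalized ball of separators, the largest normalized gain in a standard quadratic program, and the
  distance between the corresponding sets of bosonic quantum states.
\end{enumerate}
The two-sided estimates are tight up to constants when $k\ge\log r$. For $k=1$ they leave a factor $\log r$,
which we have not been able to remove.

\smallskip
\emph{Context and related work.} Three lines of work are relevant.
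\emph{Strictness.} The question whether consecutive cones differ appears in \cite{GNP,BL}. The closest work is
\cite{SZ}, which settles three steps and shows that infinitely many are strict. The threshold, the direction
$dd^{\top}$ and the path of Horn scalings in Section~\ref{sec:lower} are all taken from there. We also use
level-one results of Dickinson, D\"ur, Gijben and Hildebrand \cite{DDGH} and of Laurent and Vargas \cite{LV}.
\emph{Convergence rates.} Much is known about the total error of a level. Fang and Fawzi \cite{FF} proved the bound
$O(r^{-2})$ on the sphere, and Slot \cite{Slot} on the simplex. Later bounds are collected in \cite{Survey}, and
matching worst-case bounds on the sphere are recalled in \cite{Average}. A total error of order $r^{-4}$
appears inside our proofs, and we do not count it as a contribution. A convergence rate does not determine the
size of a single step, because it allows a hierarchy to stall for many levels and then jump. We know of no earlier
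upper bound on one step of Parrilo's hierarchy that is of smaller order than the total error.
\emph{Approximation theory.} Trading the top coefficients of a polynomial for a small error is the idea behind
Lanczos's economization \cite{Lanczos}. Lemma~\ref{lem:needle} uses needle polynomials in the sense of \cite{KS};
a similar Chebyshev multiplier is applied to the Choi--Lam form in \cite{Average}. Lemma~\ref{lem:small} is in
the spirit of Blekherman's estimates \cite{Blekherman}. Lemma~\ref{lem:ends} quantifies the degeneration argument
of \cite{Reznick,DDGH}, and the use of polynomial inequalities for such degree bounds goes back to Stengle
\cite{Stengle}.

\smallskip
\emph{Roadmap.} Section~\ref{sec:prelim} moves the problem to the simplex and proves three lemmas.
Section~\ref{sec:rel} lowers the degree of a certificate. Section~\ref{sec:lower} constructs wide windows,
Section~\ref{sec:abs} treats the all-ones direction, and Section~\ref{sec:cons} draws consequences.

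\subsection*{Notation}
$\Sym^n$ denotes the real symmetric $n\times n$ matrices, with $n\ge2$. Absolute values of matrices and
inequalities between them are entrywise, and $\|M\|=\max_{i,j}|M_{ij}|$. We write $\ell=y_1+\dots+y_n$,
$\Delta=\{y\ge0:\ell=1\}$ and $y_S=\prod_{j\in S}y_j$. The unit vectors are $e_1,\dots,e_n$, and
$x^{\circ2}=(x_1^2,\dots,x_n^2)$. The letters $c,C$ denote positive absolute constants, and $C_n$ depends only
on $n$. Their values may change from line to line. Logarithms are natural.

\section{Preliminaries}\label{sec:prelim}

This section sets up an order on polynomials that records the degree of a certificate, lists the facts we quote
about $5\times5$ matrices, and proves the estimates that later absorb error terms.

\subsection{Certificates on the simplex}

Let $T_N$ be the cone of sums of forms $y_Sg^2$ of degree $N$. Separating the monomials in $x$ by parity shows
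that a form $F$ of degree $N$ lies in $T_N$ exactly when $F(x^{\circ2})$ is a sum of squares \cite{ZVP}. Thus
$T_N$ is closed, contains the forms of degree $N$ with nonnegative coefficients, and satisfies
$T_aT_b\subseteq T_{a+b}$. It is preserved when the variables are replaced by linear forms with nonnegative
coefficients.

For polynomials $F,G$ we write $F\preceq_NG$, or $G\succeq_NF$, if $G-F$ agrees on $\Delta$ with a member of
$T_N$. Multiplying by $\ell$ shows that $\preceq_N$ implies $\preceq_{N+1}$. Homogenizing with $\ell$ shows that
$y_Sg^2\succeq_N0$ for every polynomial $g$ with $|S|+2\deg g\le N$. In this notation
\begin{equation}\label{eq:dict}
  M\in\Kc{n}{r}\iff \ell^rf_M\in T_{r+2}\iff f_M\succeq_{r+2}0 .
\end{equation}
Every level contains the entrywise nonnegative matrices, so $\eps_{r,B}(M)\le1$ whenever $|M|\le B$.

Nonnegative binary forms are sums of squares. Hence a binary form of degree $N$ in $(a,b)$ that is nonnegative for
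$a,b\ge0$ is a sum of squares multiplied by $1$, $a$, $b$ or $ab$. We call this the \emph{binary case}. Taking
$a=q$ and $b=\ell-q$, where $q$ is a linear form with coefficients in $[0,1]$, gives
\begin{equation}\label{eq:lukacs}
  P(q)\succeq_N0\qquad\text{if $\deg P\le N$ and $P\ge0$ on $[0,1]$.}
\end{equation}

\subsection{The Horn matrix and its scalings}

The Horn matrix $H\in\Sym^5$ has $H_{ij}=1$ when $i-j\equiv0,\pm1\pmod5$ and $H_{ij}=-1$ otherwise. It is
copositive. We use three published facts.

\begin{theorem}[Known results]\label{thm:known}\leavevmode
\begin{enumerate}
\item $H\in\Kc{5}{1}\setminus\Kc{5}{0}$ \cite{Parrilo}.
\item Every matrix in $\COP_5$ with unit diagonal lies in $\Kc{5}{1}$ \cite{DDGH}.
\item For a positive diagonal matrix $D=\mathrm{diag}(d)$, we have $DHD\in\Kc{5}{1}$ if and only if
  $d_{i-1}d_i+d_id_{i+1}\ge d_{i-1}d_{i+1}$ for all $i$ modulo $5$ \cite[Theorem~3.8]{LV}.
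\end{enumerate}
\end{theorem}

\subsection{Three lemmas}

The first lemma turns a pointwise bound into a certificate. It loses a factor polynomial in $N$, but it does not
raise the degree.

\begin{lemma}[Bounded polynomials]\label{lem:small}
If $\deg R\le N$ and $|R|\le1$ on $\Delta$, then $R\preceq_N(2N+1)^n$.
\end{lemma}

\begin{proof}
Homogenize $R$ to degree $N$ and put $\hat R(x)=R(x^{\circ2})$, so that $|\hat R|\le1$ on the unit sphere. Let
$m_j$ be the dimension of the space of spherical harmonics of degree $2j$. Its reproducing kernel for the uniform
probability measure is $m_jZ_j((z\cdot x)^2)$, where $Z_j$ has degree $j$ and $|Z_j|\le1$ on $[0,1]$
\cite[Chapter~1]{DaiXu}. The sum $m=\sum_{j\le N}m_j$ is the dimension of the space of forms of degree $2N$, so
$m\le(2N+1)^n$. On the sphere,
\[
  m-\hat R(x)=\sum_{j=0}^Nm_j\int\Bigl(1-\hat R(z)\,Z_j\bigl((z\cdot x)^2\bigr)\Bigr)\,dz .
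\]
Each integrand is a polynomial of degree at most $N$ in $a=(z\cdot x)^2$ that is nonnegative on $[0,1]$.
Homogenize it to degree $N$ in $a$ and $b=|x|^2-a$. Both $a$ and $b$ are sums of squares in $x$, so by the binary
case the result is a sum of squares. Integrating shows that $m|x|^{2N}-\hat R$ is one as well.
\end{proof}

The second lemma replaces the constant bound by a quadratic weight. Its constant does not depend on the weight.

\begin{lemma}[Weighted bounds]\label{lem:weighted}
Let $B\in\Sym^n$ have positive entries, let $\omega=f_B$, and let $N\ge4n$. If $\deg R\le N$ and $|R|\le\omega$ on
$\Delta$, then $R\preceq_NC_nN^{7n}\omega$.
\end{lemma}

\begin{proof}
Homogenize $R$ to degree $N$. Then $|R|\le\ell^{N-2}\omega\le\omega$ on $\Omega=\{y\ge0:\ell\le1\}$. We use
Markov's inequality: on $[0,1]$, the derivative of a polynomial of degree at most $N$ is bounded by $2N^2$ times
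its maximum modulus.

\emph{Splitting.} For $\alpha\in\{0,1,2\}^n$ let $y^\alpha R_\alpha$ collect the terms of $R$ in which $y_j$ has
exponent $0$, $1$, or at least $2$, according as $\alpha_j=0$, $1$ or $2$. The form $R_\alpha$ involves only the
variables with $\alpha_j=2$. If $R_\alpha\ne0$ there is such a variable, because $N>n$.

Suppose $\deg G\le N$ and $|G|\le K\omega$ on $\Omega$. As $\omega$ increases in each variable, the polynomial
$\tau\mapsto G(y_1,\dots,\tau y_j,\dots,y_n)$ is bounded by $K\omega(y)$ on $[0,1]$. By Markov's inequality, its
constant term, its linear term and the sum of its other terms are each at most $3N^2K\omega(y)$ in modulus at
$\tau=1$. Applying this to one variable after another gives
\begin{equation}\label{eq:piece}
  |y^\alpha R_\alpha|\le(3N^2)^n\omega\qquad\text{on }\Omega .
\end{equation}

\emph{A test point.} Fix $\alpha$ with $R_\alpha\ne0$, let $I$ be its support, and let
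$m=\max_\Omega|R_\alpha|$. Move from a maximizer a fraction $1/(4N^2)$ of the way to the barycentre of $\Delta$.
We reach a point $z\in\Omega$ whose coordinates are all at least $\theta=1/(4nN^2)$, and
$|R_\alpha(z)|\ge m/2$ by Markov's inequality. Now set the coordinates of $z$ outside $I$ to zero, which leaves
$R_\alpha(z)$ unchanged. Put $P=2(3N^2)^n\theta^{-2n}$. We claim that
\begin{equation}\label{eq:mono}
  m\,y^\alpha\preceq_{4n}4P\omega .
\end{equation}
Note that $B_{ab}\,u\preceq_{\deg u}\omega$ for every monomial $u$ divisible by $y_ay_b$, by comparing
coefficients with $\ell^{\deg u-2}\omega$.

Let $B_{ab}$ be a largest entry with $a,b\in I$. If $y_ay_b$ divides $y^\alpha$, then \eqref{eq:piece} at $z$
gives $m\le PB_{ab}$, and \eqref{eq:mono} follows. Otherwise that entry is $B_{jj}$ with $\alpha_j=1$. Put
\[
  \gamma=\max_{a,b\in I\setminus\{j\}}B_{ab},\qquad \beta=\max_{a\in I\setminus\{j\}}B_{ja},\qquad
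  \tau=\sqrt{\gamma/B_{jj}}\le1 .
\]
Multiply $z_j$ by $\tau$. At the new point $y^\alpha\ge\tau\theta^{2n}$ and
$\omega\le\gamma+2\beta\tau+B_{jj}\tau^2=2\tau(\sqrt{\gamma B_{jj}}+\beta)$. So \eqref{eq:piece} gives
$m\le2P(\sqrt{\gamma B_{jj}}+\beta)$. With $u=y^\alpha/y_j$ we have
\[
  \beta y^\alpha\preceq_{4n}\omega,\qquad
  2\sqrt{\gamma B_{jj}}\,y^\alpha\preceq_{4n}B_{jj}y_j^2+\gamma u^2\preceq_{4n}2\omega ,
\]
which proves \eqref{eq:mono} in this case too.

\emph{Conclusion.} Lemma~\ref{lem:small}, applied to $R_\alpha$ in degree $N-|\alpha|$, gives
$y^\alpha R_\alpha\preceq_N(2N+1)^nm\,y^\alpha$. Combine this with \eqref{eq:mono} and sum over the $3^n$ choices
of $\alpha$.
\end{proof}

The third lemma is special to five variables. It certifies every copositive form up to a small error, and the
error is smaller still near a vertex whose diagonal entry is not tiny.

\begin{lemma}[Needle certificate]\label{lem:needle}
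Let $G\in\COP_5$ have diagonal entries at most $1$. For every integer $m\ge1$ and every $i$,
\[
  f_G\succeq_{6m-4}-m^{-4},\qquad G_{ii}^2\,y_i^4f_G\succeq_{6m}-m^{-12}.
\]
\end{lemma}

\begin{proof}
Let $d_j=\sqrt{G_{jj}}$ and $q=\sum_jd_jy_j$. Rescaling the variables in Theorem~\ref{thm:known}(2) gives
$qf_G\in T_3$. By closedness this also holds when some $d_j$ vanish. Copositivity gives $G_{ab}\ge-d_ad_b$, so
$f_G+q^2$ has nonnegative coefficients. Define a polynomial $\nu$ of degree $6m-6$ by
\[
  \nu(\sin^2\theta)=\Bigl(\frac{\sin m\theta}{m\sin\theta}\Bigr)^{12}.
\]
Then $\nu(0)=1$ and $0\le\nu(t)\le\min\{1,(m^2t)^{-6}\}$ on $(0,1]$. By \eqref{eq:lukacs},
\[
  f_G+\nu(q)q^2=\frac{1-\nu(q)}{q}\cdot qf_G+\nu(q)\,(f_G+q^2)\succeq_{6m-4}0 .
\]
On $[0,1]$ we have $\nu(t)t^2\le m^{-4}$ and $\nu(t)t^6\le m^{-12}$. The first inequality and \eqref{eq:lukacs}
give the first claim. For the second, multiply the display by $d_i^4y_i^4$ and use $d_i^4y_i^4\preceq_4q^4$.
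\end{proof}

\section{Lowering the degree of a certificate}\label{sec:rel}

This section bounds the windows in every positive direction. Contract the simplex towards the vertex $e_i$ by
\[
  \phi^i_\sigma(y)=(1-\sigma)y+\sigma e_i,\qquad 0\le\sigma\le1 .
\]
Composition with $\phi^i_\sigma$ damps the top coefficients of a polynomial exponentially in its degree. They can
then be cancelled exactly by small multiples of milder contractions of the same polynomial. We do this to each
square in a certificate.

\begin{lemma}[Degree lowering]\label{lem:lowering}
Let $N\ge2n$, $k\ge1$ and $0<\delta\le\frac12$ with $\delta N\ge48k$. Let $f\succeq_{N+k}0$. For each $i$ there is
$F\in T_N$ such that, at every point of $\Delta$,
\[
  |F-f\circ\phi^i_\delta|\le e^{6k-\delta N/8}\max_{0\le\sigma\le\delta}f\circ\phi^i_\sigma .
\]
\end{lemma}

\begin{proof}
Drop the superscript $i$. Take the nodes $\sigma_j=\frac\delta4(1+\frac jk)\in[\frac\delta4,\frac\delta2]$ for
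$1\le j\le k$. Lagrange interpolation gives numbers $L_j$ with $P(\delta)=\sum_jL_jP(\sigma_j)$ whenever
$\deg P<k$. The nodes have spacing $\delta/(4k)$ and lie within distance $\delta$ of $\delta$, so
\[
  \sum_j|L_j|\le\sum_j\frac{(4k)^{k-1}}{(j-1)!\,(k-j)!}=\frac{(8k)^{k-1}}{(k-1)!}\le22^k .
\]

\emph{One term.} On $\Delta$, the polynomial $f$ is a sum of terms $y_Sg^2$ of degree $N+k$. Fix one of them.
Eliminate $y_i$ by $\ell=1$ and write $g=\sum_ag^{(a)}$, with $g^{(a)}$ homogeneous of degree $a$ in the remaining
variables. Then
\[
  g_\sigma:=g\circ\phi_\sigma=\sum_a(1-\sigma)^ag^{(a)} .
\]
Let $b=\lfloor(N-|S|)/2\rfloor+1$, so that $b\ge N/4$ and $\deg g<b+k$. Put
\[
  c_j=L_j\Bigl(\frac{1-\delta}{1-\sigma_j}\Bigr)^b,\qquad \tilde g=g_\delta-\sum_jc_jg_{\sigma_j}.
\]
Interpolating $P(\sigma)=(1-\sigma)^{a-b}$ gives $\sum_jc_j(1-\sigma_j)^a=(1-\delta)^a$ for $b\le a<b+k$. Hence
$\deg\tilde g\le b-1$. Each coordinate of $\phi_\delta$ agrees on $\Delta$ with a linear form having nonnegative
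coefficients, so
\[
  (y_S\circ\phi_\delta)\,\tilde g^2\succeq_N0 .
\]

\emph{The error.} Since $(1-\delta)/(1-\sigma_j)\le1-\delta/2$, we have
$\sum_j|c_j|\le\eta:=22^ke^{-\delta N/8}\le1$. By the Cauchy--Schwarz inequality,
\[
  |\tilde g^2-g_\delta^2|\le\sum_j|c_j|\bigl(g_\delta^2+g_{\sigma_j}^2\bigr)+\eta\sum_j|c_j|g_{\sigma_j}^2
  \le\eta\Bigl(g_\delta^2+2\sum_jg_{\sigma_j}^2\Bigr).
\]
Passing from $\phi_{\sigma_j}$ to $\phi_\delta$ multiplies the $i$th coordinate $y_i+\sigma_j(1-y_i)$ by at most
$4$ and increases no other. So $y_S\circ\phi_\delta\le4\,y_S\circ\phi_{\sigma_j}$ on $\Delta$. Let $F\in T_N$ agree
on $\Delta$ with the sum of all the terms $(y_S\circ\phi_\delta)\tilde g^2$. Then
\[
  |F-f\circ\phi_\delta|\le\eta\Bigl(f\circ\phi_\delta+8\sum_jf\circ\phi_{\sigma_j}\Bigr),
\]
and the claim follows from $9k\cdot22^k\le e^{6k}$.
\end{proof}

\begin{theorem}\label{thm:rel}
For every $n$ there is a constant $C_n$ such that, for all $r,k\ge1$,
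\[
  M\in\Kc{n}{r+k}\quad\Longrightarrow\quad M+C_n\frac{k+\log r}{r}\,|M|\in\Kc{n}{r}.
\]
Consequently $W_n(r,k)\le2C_n(k+\log r)/r$.
\end{theorem}

\begin{proof}
Let $\delta=A(k+\log r)/r$, where $A$ is large in terms of $n$. Since $M+|M|\ge0$, enlarging $C_n$ takes care of
bounded $r$ and of $\delta>\frac12$. So assume that $r$ is large and $\delta\le\frac12$. By closedness it suffices
to prove the claim with $|M|$ replaced by an arbitrary positive $B\ge|M|$. Write $f=f_M$ and $\omega=f_B$.

\emph{A partition of unity.} Every monomial of $\ell^{n+1}$ is divisible by some $y_i^2$. Assigning each to one
such $i$ gives $\ell^{n+1}=\sum_iy_i^2\psi_i$. The coefficients of $\psi_i$ are nonnegative and at most those of
$n^2\ell^{n-1}$, because the relevant ratio of multinomial coefficients is at most $(n+1)n/2$. From
\begin{equation}\label{eq:expand}
  f\circ\phi^i_\delta=(1-\delta)^2f+2\delta(1-\delta)(My)_i+\delta^2M_{ii}
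\end{equation}
and $\sum_iy_i(By)_i=\omega$, a comparison of coefficients after homogenization gives
\begin{equation}\label{eq:cost}
  \sum_iy_i^2\psi_i\cdot(f\circ\phi^i_\delta)\preceq_{n+3}(1-\delta)^2f+3n^2\delta\,\omega .
\end{equation}

\emph{Lowering each piece.} Put $N=r+1-n$ and $k'=k+n+1$. Then $f\succeq_{N+k'}0$ by \eqref{eq:dict}. As
$N\ge r/2$ and $k'\le(n+2)k$, we have $e^{6k'-\delta N/8}\le r^{-A/16}$ once $A\ge96(n+2)$. Let $F_i\in T_N$ be
given by Lemma~\ref{lem:lowering}. On $\Delta$ the vector $y_i\phi^i_\sigma(y)$ is coordinatewise at most $y$, so
$y_i^2(f\circ\phi^i_\sigma)\le y_i^2(\omega\circ\phi^i_\sigma)\le\omega$. Therefore
\[
  R=\sum_iy_i^2\psi_i\,(F_i-f\circ\phi^i_\delta)
\]
has degree at most $r+2$ and satisfies $|R|\le n^3r^{-A/16}\omega$ on $\Delta$. If $A\ge16(7n+2)$ and $r$ is
large, Lemma~\ref{lem:weighted} gives $R\preceq_{r+2}\delta\omega$. Together with \eqref{eq:cost},
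\[
  0\preceq_{r+2}\sum_iy_i^2\psi_iF_i\preceq_{r+2}(1-\delta)^2f+(3n^2+1)\delta\,\omega .
\]
Thus $M+4(3n^2+1)\delta B\in\Kc{n}{r}$, which proves the first claim.

For the second, let $|M|\le B$. The matrix $M'=M+\eps_{r+k,B}(M)B$ lies in $\Kc{n}{r+k}$ and has $|M'|\le2B$.
Apply the first claim to $M'$.
\end{proof}

\begin{remark}[The certificate is really used]\label{rem:used}
Theorem~\ref{thm:rel} cannot come from a convergence rate. By Lemma~\ref{lem:ends}(2) below, at every level $r$
there is a copositive $5\times5$ matrix $M$ for which $M+\eps|M|\in\Kc{5}{r}$ forces $\eps$ to exceed a fixed
positive constant. In relative terms the steps of the hierarchy tend to zero, while its distance to $\COP_5$ does
not.
\end{remark}

\section{Wide windows at every level}\label{sec:lower}

We now show that Theorem~\ref{thm:rel} is nearly attained. For $w\ge1$ let $D_w=\mathrm{diag}(1/w,1,1,1,1)$, let
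$d$ be its diagonal, and put
\[
  E_r(w)=\eps_{r,dd^{\top}}(D_wHD_w).
\]
Here $|D_wHD_w|=dd^{\top}$, so $E_r(w)\le1$. Write $h_\eps=f_{H+\eps J}$. Replacing $y_1$ by $wy_1$ in
\eqref{eq:dict} shows that, for $\eps\ge0$,
\begin{equation}\label{eq:E}
  E_r(w)\le\eps\iff\bigl(\ell+(w-1)y_1\bigr)^rh_\eps\in T_{r+2}.
\end{equation}
The argument has two parts. One more level pays for stretching $w-1$ by the factor $1+1/r$. And $E_r$ rises by a
constant while $w$ grows by a bounded factor.

\begin{lemma}[One level pays for a stretch]\label{lem:up}
For $r\ge1$ and $v>0$ we have $E_{r+1}(1+(r+1)v)\le E_r(1+rv)$.
\end{lemma}

\begin{proof}
Put $a=vy_1$ and $\gamma=(r+1)^{r+1}/r^r$. Consider the binary form
\[
  (\ell+(r+1)a)^{r+1}-\gamma\,a\,(\ell+ra)^r
\]
in $(\ell,a)$. It is nonnegative for $\ell,a\ge0$, by the inequality of arithmetic and geometric means for $a$ and
$r$ copies of $(\ell+ra)/r$. It vanishes at $\ell=0$. By the binary case it equals $\ell P$ with $P\in T_r$. Hence
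\[
  (\ell+(r+1)a)^{r+1}h_\eps=\gamma\,a\cdot(\ell+ra)^rh_\eps+P\cdot\ell h_\eps .
\]
Take $\eps=E_r(1+rv)$. The first term on the right lies in $T_{r+3}$ by \eqref{eq:E}. So does the second, because
$\ell h_\eps\in T_3$ by Theorem~\ref{thm:known}(1).
\end{proof}

\begin{lemma}[The two ends of the path]\label{lem:ends}
There is an absolute constant $\eps_*\in(0,\frac12]$ such that, for every $r\ge1$:
\begin{enumerate}
\item $E_r(2)=0$, and $E_r(w)\le6^4w^2/r^4$ for all $w\ge1$;
\item $E_r(w)\ge\eps_*$ for all $w\ge(r/\eps_*)^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The first statement is Theorem~\ref{thm:known}(3). Lemma~\ref{lem:needle} with $m=\lfloor r/6\rfloor+1$
gives $D_wHD_w+(6/r)^4J\in\Kc{5}{r}$, and $J\le w^2dd^{\top}$.

(2) Put $s=1/w$, $\mu=r\sqrt s$ and $\eps=E_r(w)$, and assume $\mu\le\frac12$. There is a vector $g$ of real
forms of degree $r+2$ with
\[
  |g(x)|^2=|x|^{2r}h_\eps(sx_1^2,x_2^2,\dots,x_5^2).
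\]
Fix a unit vector $v\in\R^4$ and let $P(\tau)=g(1,\tau v)$. Since $h_\eps\le2\ell^2$ on the orthant, for real
$\tau$ we have
\[
  |P(\tau)|\le\sqrt2\,|Q(\tau)|,\qquad Q(\tau)=(1-\mathrm{i}\tau)^r(\sqrt s-\mathrm{i}\tau)^2 .
\]
The quotient $P/Q$ is holomorphic and bounded in the upper half-plane, so the inequality holds there by the
maximum principle. By conjugation, $|P(\tau)|\le\sqrt2(1+|\tau|)^r(\sqrt s+|\tau|)^2$ for all complex $\tau$. On
the circle $|\tau|=1/r$ this is at most $16r^{-2}$. By Cauchy's estimate, the coefficient of $\tau^j$ in $P$ has
norm at most $16r^{j-2}$.

Now let $G(u)=s^{-1}g(1,\sqrt s\,u)$ for $u\in\R^4$. On the unit ball its homogeneous part of degree $j$ has norm
at most $16\mu^{j-2}$. So its truncation $G_2$ to degree two satisfies $|G-G_2|\le32\mu$ there. Moreover
\[
  |G(u)|^2=(1+s|u|^2)^r\,h_\eps(1,u^{\circ2}),\qquad rs\le\mu^2 .
\]
It follows that $|G_2(u)|^2$ differs from $h_0(1,u^{\circ2})$ by at most $C(\mu+\eps)$ on the unit ball. As
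$H\notin\Kc{5}{0}$, the polynomial $h_0(1,u^{\circ2})$ lies outside the closed cone of sums of squares of
quadratic polynomials, at a positive distance in this norm. Thus $\mu+\eps\ge2\eps_*$ for an absolute constant
$\eps_*\in(0,\frac12]$. If $w\ge(r/\eps_*)^2$, then $\mu\le\eps_*$, and so $\eps\ge\eps_*$.
\end{proof}

Let $\rho_n(r,k)$ be the supremum of the radii of the open $\|\cdot\|$-balls contained in
$\Kc{n}{r+k}\setminus\Kc{n}{r}$ whose centre has norm at most $1$.

\begin{theorem}\label{thm:lower}
For all $1\le k\le r$ there is $w\in[2,Cr^2]$ with $E_r(w)-E_{r+k}(w)\ge ck/r$. Consequently, for every $n\ge5$,
\[
  W_n(r,k)\ge\frac{ck}{r},\qquad W^J_n(r,k)\ge\rho_n(r,k)\ge\frac{ck}{r^5}.
\]
\end{theorem}

\begin{proof}
\emph{The window.} Put $c_1=\sqrt{\eps_*/2}/36$ and $w_0=\max\{2,c_1r^2\}$. Then $E_r(w_0)\le\eps_*/2$ by
Lemma~\ref{lem:ends}(1). Define $w_j=1+(w_0-1)(1+k/r)^j$. Applying Lemma~\ref{lem:up} $k$ times with
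$v=(w_j-1)/r$ gives
\[
  E_{r+k}(w_{j+1})\le E_r(w_j).
\]
Let $p\ge1$ be the first index with $w_p\ge(r/\eps_*)^2$. Since $w_0-1\ge c_1r^2/2$ and $k\le r$, we have
$p\le Cr/k$ and $w_p\le Cr^2$. By Lemma~\ref{lem:ends}(2),
\[
  \sum_{j=1}^{p}\bigl(E_r(w_j)-E_{r+k}(w_j)\bigr)\ge\sum_{j=1}^{p}\bigl(E_r(w_j)-E_r(w_{j-1})\bigr)
  \ge\frac{\eps_*}{2}.
\]
So some $w=w_j$ has a window of width $\Gamma=E_r(w)-E_{r+k}(w)\ge\eps_*/(2p)\ge ck/r$.

\emph{More variables.} Let $M\in\Sym^n$ arise from $D_wHD_w$ by repeating the last row and column, and extend $d$
by ones. The substitution $y_5\mapsto y_5+\dots+y_n$, and in the other direction $y_6=\dots=y_n=0$, shows that the
thresholds along $dd^{\top}$ are unchanged. Since $|M|=dd^{\top}$, we get $W_n(r,k)\ge\Gamma$.

\emph{The ball.} Let $\bar\eps$ be the midpoint of the window and $M^*=\frac12(M+\bar\eps\,dd^{\top})$, so that
$\|M^*\|\le1$. If $\|Y\|<\Gamma/(4w^2)$, then $|2Y|\le t\,dd^{\top}$ for some $t<\Gamma/2$. Hence
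\[
  M+(\bar\eps-t)dd^{\top}\le2(M^*+Y)\le M+(\bar\eps+t)dd^{\top}.
\]
The left side lies in $\Kc{n}{r+k}$ and the right side lies outside $\Kc{n}{r}$. Both cones are stable under
adding nonnegative matrices, so $M^*+Y$ is a separator. This gives $\rho_n(r,k)\ge ck/r^5$.

Finally, let $X$ be the centre of any ball of separators. Then $\eps_{r+k,J}(X)=0$, and $X+\eps_{r,J}(X)J$ lies
outside the ball. So the radius is at most $\eps_{r,J}(X)$, and $\rho_n(r,k)\le W^J_n(r,k)$.
\end{proof}

\begin{remark}[The best direction]\label{rem:best}
By Theorems~\ref{thm:rel} and~\ref{thm:lower}, no pair consisting of a matrix and a positive direction dominating
it beats the best Horn scaling with its direction $dd^{\top}$ by more than a factor $O_n(1+\log r)$. This
answers the question of \cite{SZ} for the widest window at a given level. It does not identify the best direction
for a prescribed matrix.
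\end{remark}

\begin{remark}[Scope]\label{rem:scope}
The proof finds a good scaling in a list of $O(r/k)$ candidates and does not say which one it is. The resulting
ball contains rational separators. Unlike those of \cite{SZ}, they are not written out.
\end{remark}

\section{The all-ones direction}\label{sec:abs}

Along $J$, Theorem~\ref{thm:rel} gives only $O(\log r/r)$ for one step, and Lemma~\ref{lem:needle} gives
$O(r^{-4})$. In five variables the two gains multiply. We undo the contraction towards $e_i$ by mixing in a small
multiple of a form that is displaced the opposite way, and we certify that form with the needle.

\begin{theorem}\label{thm:abs}
For all $r,k\ge1$ we have $W^J_5(r,k)\le C(k+\log r)/r^5$. In particular, every $M\in\Kc{5}{r+k}$ satisfies
\[
  M+C\,\frac{k+\log r}{r^5}\,\|M\|\,J\in\Kc{5}{r}.
\]
\end{theorem}

\begin{proof}
\emph{Reductions.} Since $W^J_5\le1$, we may assume that $r$ is large. The definition gives
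$W^J_5(r,k_1+k_2)\le W^J_5(r,k_1)+W^J_5(r+k_1,k_2)$. After cutting $k$ into blocks of length at most
$\lceil\log r\rceil$, it suffices to prove $W^J_5(r,k)\le Cr^{-5}\log r$ for $k\le\lceil\log r\rceil$. Replacing
$M$ by $\frac12(M+\eps_{r+k,J}(M)J)$ halves the window, so we may assume $M\in\Kc{5}{r+k}$ and $\|M\|\le1$.

Write $f=f_M$, $N=r-89$ and $\delta=A(\log r)/r$, where $A$ is a large absolute constant. We shall prove that
\begin{equation}\label{eq:goal}
  y_i^{19}f\succeq_{N+19}-C\delta r^{-4}\qquad(i=1,\dots,5).
\end{equation}
This is enough. Every monomial of degree $91$ in five variables is divisible by some $y_i^{19}$, so
$\ell^{91}=\sum_iy_i^{19}\psi_i$ with $0\preceq_{72}\psi_i\preceq_{72}C$. Multiplying \eqref{eq:goal} by $\psi_i$
and summing gives $f\succeq_{r+2}-C\delta r^{-4}$, which is the claim.

\emph{A large diagonal entry.} Fix $i$ and put $\kappa=\max\{1,r^4M_{ii}\}$. Apply Lemma~\ref{lem:needle} with
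$m=\lfloor N/6\rfloor$, using its first part if $\kappa=1$ and its second part otherwise. This gives
\begin{equation}\label{eq:needlef}
  y_i^4f\succeq_N-Cr^{-4}\kappa^{-2}.
\end{equation}
If $\kappa\ge\sqrt r$, then \eqref{eq:goal} follows.

\emph{A small diagonal entry.} Suppose $\kappa<\sqrt r$. Apply Lemma~\ref{lem:lowering} with $k+91$ in place of
$k$. As $f\le1$ on $\Delta$, for large $A$ it gives $F\in T_N$ with $|F-f\circ\phi^i_\delta|\le r^{-11}$ on
$\Delta$. By Lemma~\ref{lem:small},
\begin{equation}\label{eq:contracted}
  f\circ\phi^i_\delta\succeq_N-r^{-5}.
\end{equation}
Put $s=1/(2\kappa)$ and
\[
  g(y)=f(y-sy_ie_i)=f-2sy_i(My)_i+s^2M_{ii}y_i^2 .
\]
This is the form of a diagonal scaling of $M$. It is copositive, its diagonal entries are at most $1$, and the
$i$th one is at least $M_{ii}/4$. So, as in \eqref{eq:needlef},
\begin{equation}\label{eq:needleg}
  y_i^4g\succeq_N-Cr^{-4}\kappa^{-2}.
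\end{equation}
Let $\beta=\delta/((1-\delta)s)$. For large $r$,
\begin{equation}\label{eq:beta}
  \beta\le4\delta\kappa\le r^{-1/3},\qquad \beta s^2M_{ii}\le\delta r^{-4}.
\end{equation}
By \eqref{eq:expand}, the terms containing $(My)_i$ cancel on the right of the identity
\begin{equation}\label{eq:mix}
  (y_i+\beta)\bigl(f+\beta s^2M_{ii}\,y_i\bigr)=\frac{y_i\,(f\circ\phi^i_\delta)}{(1-\delta)^2}+\beta g .
\end{equation}
The polynomial $p(t)=(t^{15}+\beta^{15})/(t+\beta)$ has degree $14$ and takes values in $[0,15]$ on $[0,1]$.
Hence $0\preceq_{14}p(y_i)\preceq_{14}15$. Multiply \eqref{eq:mix} by $y_i^4p(y_i)$. By \eqref{eq:contracted},
\eqref{eq:needleg} and \eqref{eq:beta}, the right side becomes $\succeq_{N+19}-C\delta r^{-4}$. Since
$f\preceq_21$, the left side becomes
\[
  y_i^4(y_i^{15}+\beta^{15})\bigl(f+\beta s^2M_{ii}\,y_i\bigr)\preceq_{20}y_i^{19}f+r^{-5}+2\delta r^{-4}.
\]
This proves \eqref{eq:goal}.
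\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:abs} now give the size of the inscribed balls introduced in \cite{SZ}.

\begin{corollary}[The largest ball of separators]\label{cor:ball}
For $1\le k\le r$,
\[
  \frac{ck}{r^5}\le\rho_5(r,k)\le W^J_5(r,k)\le\frac{C(k+\log r)}{r^5}.
\]
\end{corollary}

\begin{remark}[Where five variables are needed]\label{rem:five}
Apart from numerical exponents, the dimension enters Theorem~\ref{thm:abs} only through
Theorem~\ref{thm:known}(2), which supplies the linear multiplier in Lemma~\ref{lem:needle}. For $n\ge6$ we have the
lower bound $W^J_n(r,k)\ge ck/r^5$ and no matching upper bound.
\end{remark}

\section{Consequences for quadratic programs and quantum states}\label{sec:cons}

The all-ones direction is the one that occurs in standard quadratic optimization. Level $r$ bounds
$\min_\Delta f_Q$ from below by $p_r(Q)=\max\{\lambda:Q-\lambda J\in\Kc{5}{r}\}$. Let
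\[
  G(r,k)=\sup\bigl\{p_{r+k}(Q)-p_r(Q):\ Q\in\Sym^5,\ \|Q\|\le1\bigr\}
\]
be the most that $k$ further levels can gain.

\begin{corollary}\label{cor:stqp}
For $1\le k\le r$ we have $ck/r^5\le G(r,k)\le C(k+\log r)/r^5$.
\end{corollary}

\begin{proof}
If $\|Q\|\le1$, then $p_r(Q)\le1$, so $p_r(Q)=1-\eps_{r,J}(Q-J)$. As $\|Q-J\|\le2$, this gives
$G(r,k)\le2W^J_5(r,k)$. If $Q$ is the centre of a ball of separators of radius $\rho$, then $p_{r+k}(Q)\ge0$ and
$p_r(Q)\le-\rho$. Now apply Corollary~\ref{cor:ball}.
\end{proof}

The dual cones have a quantum meaning. An entrywise nonnegative $X\in\Sym^5$ whose entries sum to $1$ defines a
Dicke-diagonal state on $\mathbb{C}^5\otimes\mathbb{C}^5$. It has eigenvalue $X_{ii}$ on $|ii\rangle$ and eigenvalue
$2X_{ij}$ on $(|ij\rangle+|ji\rangle)/\sqrt2$ for $i<j$. Gulati, Nechita and Park \cite{GNP} show that this state
has an $m$-party bosonic extension that is positive under every partial transposition if and only if
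$X\in(\Kc{5}{m-2})^*$; see also \cite[Section~14]{SZ}. Let $\mathcal{B}_m$ be the set of these states.

\begin{corollary}\label{cor:quantum}
For $1\le k\le r$, the Hausdorff distance in trace norm between $\mathcal{B}_{r+2}$ and $\mathcal{B}_{r+k+2}$ lies
between $ck/r^5$ and $C(k+\log r)/r^5$.
\end{corollary}

\begin{proof}
The states share an eigenbasis, so the trace norm of a difference is $\sum_{i,j}|X_{ij}-X'_{ij}|$. This is the
norm dual to $\|\cdot\|$. The cone $\Kc{5}{r}$ is closed and has $J$ in its interior, so $p_r(Q)$ is the minimum
of $\mathrm{tr}(QX)$ over the compact convex set $\mathcal{B}_{r+2}$. The Hausdorff distance between two compact
convex sets is the largest difference of their support functions on the dual unit ball. It therefore equals
$G(r,k)$.
\end{proof}

\section{Conclusions}

Up to a logarithm, one step of Parrilo's hierarchy has relative size $1/r$ for each fixed $n\ge5$, and absolute
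size $r^{-5}$ for $n=5$. The narrowing of the windows along $J$ reported in \cite{SZ} must therefore continue for
every choice of normalized $5\times5$ matrices. The change to $dd^{\top}$ made there gains a factor of about $r^4$,
and no other dominating positive direction gains more than a further logarithm.

Two questions remain. The first is whether the logarithm can be removed for $k=1$. It arises because the error in
Lemma~\ref{lem:lowering} is made polynomially small before it is absorbed. The second is whether the exponent $5$
persists for $n\ge6$, where the linear multiplier of Theorem~\ref{thm:known}(2) is not available to us.

\end{document}
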